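# LINK FUNCTIONS AND THE CURSE OF DIMENSIONALITY IN ADDITIVE MODELS WITH ERRORS-IN-VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** With accurately measured covariates, a nonparametric additive model can be estimated at a one-dimensional rate whether or not its link function is known. This paper shows that classical measurement error can destroy this property, and derives the minimax $L_2$ rates. The errors are independent and ordinary smooth with known distributions. Their orders have maximum $\beta$ and sum $B$. The components and the covariate density have Hölder smoothness $s\ge2$, the link has a positive derivative, and the loss is taken over a box around which the density is positive. If the link is unknown with smoothness $s$, and at least three components are bounded away from constants, the rate is $n^{-s/(2s+2\beta+1)}+n^{-2s/(2s+2B+1)}$ for the normalized components and $n^{-s/(2s+2B+1)}$ for the regression function. If the link is known with smoothness $r\ge s$, the rate for the components under the least favorable link is $n^{-s/(2s+2\beta+1)}+n^{-(r+s)/(2s+2B+1)}$. The upper and lower bounds match up to constants, except for a factor $\log n$ when the two exponents in a rate coincide. In particular, known infinitely differentiable links, such as logit and probit, retain the one-dimensional deconvolution rate in every dimension.

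## 1. Introduction

Additive models are popular in econometrics and statistics because their convergence rate does not deteriorate as covariates are added. Components with $s$ derivatives can be estimated at the univariate rate $n^{-s/(2s+1)}$ (Stone, 1985, 1986). This remains true when the additive index passes through a link function, as it does in models for binary and count responses. Horowitz and Mammen (2004) showed that a known link needs only a fixed amount of smoothness, whatever the dimension. Horowitz and Mammen (2007) showed that the link need not be known.

These properties would be especially valuable with mismeasured covariates. For one covariate with an ordinary smooth error of order $\beta$, the optimal rate is $n^{-s/(2s+2\beta+1)}$ (Fan and Truong, 1993). For several covariates and no structure, the orders of the errors add up in the rate (Fan and Masry, 1992). One hopes that additivity prevents this accumulation. Dong, Otsu and Taylor (2022) studied the identity link with this motivation, and left optimal rates and other links as open problems.

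This paper addresses both problems for ordinary smooth errors. The model is

$$Y=F(\eta(X^*))+U,\qquad \eta(x)=g_1(x_1)+\cdots+g_d(x_d),\qquad E[U|X^*]=0, \tag{1.1}$$

where the intercept is absorbed in the components. Instead of $X^*$ we observe

$$X=X^*+\epsilon. \tag{1.2}$$

The first $L$ covariates have independent errors with known distributions and orders $\beta_1,\ldots,\beta_L$. The others are measured correctly. Let $\beta=\max_l\beta_l$ and $B=\sum_l\beta_l$. We assume that the components and the unknown density of $X^*$ have smoothness $s\ge2$, and that this density and $F'$ are locally bounded away from zero. Under the conditions of Section 2, the minimax root mean integrated squared errors are as follows.

| Link | Target | Minimax rate |
|---|---|---|
| Known, infinitely differentiable | Components | $n^{-s/(2s+2\beta+1)}$ |
| Known, least favorable of smoothness $r\ge s$ | Components | $n^{-s/(2s+2\beta+1)}+n^{-(r+s)/(2s+2B+1)}$ |
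| Unknown, smoothness $s$ | Normalized components | $n^{-s/(2s+2\beta+1)}+n^{-2s/(2s+2B+1)}$ |
| Unknown, smoothness $s$ | Regression function | $n^{-s/(2s+2B+1)}$ |

The last two rows assume that three components are bounded away from constants. When the two exponents in a row coincide, our upper bound has an extra factor $\log n$.

With a known infinitely differentiable link, therefore, only the worst-measured covariate matters. In the other three rows the errors accumulate, and the exponent tends to zero as $B$ grows. For example, with $s=2$, Laplace errors and an unknown link, the components can be estimated at the univariate rate if and only if at most three covariates are mismeasured.

The reason is that a ripple $\sin(Tv)$ in the link produces a term $\sin(T\eta(x))$, which oscillates in many coordinates at once. A matching ripple in the covariate density is damped by every measurement error and is very hard to detect. Yet the product of the two ripples has a part that does not oscillate with the index. This part can cancel a change in one component.

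The closest earlier results concern the identity link. Han and Park (2018) attain the univariate deconvolution rate by smooth backfitting when $\beta<1/2$, and a slower rate when $\beta>1/2$. Lee, Han and Park (2018) treat partially linear additive models. Dong, Otsu and Taylor (2022) improve the rate for $\beta>1/2$ with one mismeasured covariate. For parametric regression functions, Butucea and Taupin (2008) give upper bounds that depend on the smoothness of the regression function. Our analysis differs in two respects. First, it covers nonlinear and unknown links together with nonparametric components. Second, it gives matching lower bounds, so the loss from dimension belongs to the problem and not to a particular estimator.

Several of our tools come from earlier work. The first stage combines wavelet deconvolution (Pensky and Vidakovic, 1999) with hyperbolic tensor bases (DeVore, Konyagin and Temlyakov, 1998). The second stage is a minimum distance method in the spirit of Yatracos (1985). Its analysis uses monotonicity of the link, as do Kalai and Sastry (2009), and a weak form of the comparison of derivatives in Horowitz (2001). The lower bounds use heavy-tailed baseline densities, as in Fan (1991). They also use two perturbations that interact through their product, a device familiar from Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

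Section 2 gives the assumptions and the estimator. Section 3 treats a known link, Section 4 treats an unknown link, and Section 5 concludes. The proofs are in the Appendix.

**Notation.** Let $\mathcal I=[-1,1]$, $\mathcal K=[-3/2,3/2]$ and $\mathcal J=[-2,2]$. We write $\|u\|$ for the norm of $L_2(\mathcal I^d)$, $\|u\|_2$ for the $L_2$-norm over the whole domain of $u$, $\langle u,v\rangle=\int uv$, and $u^{\rm ft}(\xi)=\int u(x)\exp(\mathrm i\xi'x)dx$. The Hölder norm $\|u\|_{C^s}$ bounds the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the highest ones. Sample averages are denoted by $\mathbb P_n$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d,s,r$, the bound $M$ below, the error distribution and the wavelet.

## 2. Setup and estimator

Let $f$ be the density of $X^*$, $H=F(\eta)$ the regression function, and $h=Hf$. Let $f_{\epsilon_l}^{\rm ft}$ be the characteristic function of $\epsilon_l$.

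**Assumption 1.**

**(1):** *$\epsilon$ is independent of $(Y,X^*)$, has independent coordinates, and has a known distribution. For some $1\le L\le d$, $\epsilon_l=0$ for all $l>L$.*

**(2):** *For each $l\le L$, $f_{\epsilon_l}^{\rm ft}$ is twice continuously differentiable, and there are $\beta_l,c,C>0$ such that for all $\xi$,*
$$|f_{\epsilon_l}^{\rm ft}(\xi)|\ge c(1+|\xi|)^{-\beta_l},\qquad |(f_{\epsilon_l}^{\rm ft})^{(i)}(\xi)|\le C(1+|\xi|)^{-\beta_l-i},\quad i=0,1,2.$$

Assumption 1 (2) is a usual form of ordinary smoothness. It holds for gamma errors, and for Laplace errors with $\beta_l=2$. We set $\beta_l=0$ for $l>L$ and order the covariates so that $\beta_1=\beta$.

**Assumption 2.** *For given constants $r\ge s\ge2$ and $M\geq1$:*

**(1):** *The data are $n\ge2$ independent copies of $(Y,X)$ satisfying (1.1) and (1.2), and $E[\exp(|Y|/M)|X^*]\le M$.*

**(2):** *$f$ and its univariate marginals are bounded by $M$, $f\ge1/M$ on $\mathcal J^d$, and $\|f\|_{C^s(\mathcal J^d)}\le M$.*

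**(3):** *$\eta$ belongs to the class $\mathcal G$ of additive functions with $\|g_l\|_{C^s(\mathcal J)}\le M$ for all $l$ and $|\eta|\le1$ on $\mathcal J^d$.*

**(4):** *$F$ belongs to the class $\mathcal F_r$ of functions with $\|F\|_{C^r(\mathcal I)}\le M$ and $F'\ge1/M$ on $\mathcal I$.*

Assumption 2 (2) allows dependent covariates with unknown support. We estimate over $\mathcal I^d$ and require smoothness only on its neighborhood $\mathcal J^d$. The bound $|\eta|\le1$ is a normalization, since the argument of $F$ can be rescaled. Centered functions of different coordinates are orthogonal on $\mathcal I^d$. Hence $\|\hat\eta-\eta\|^2$ is equivalent to the sum of the squared errors of the intercept and the centered components.

In the first stage we estimate $f$ and $h$. Take a compactly supported orthonormal wavelet system with at least $\max\{s,\beta+2\}$ continuous derivatives and vanishing moments (Daubechies, 1992). Let $V_0\subset V_1\subset\cdots$ be its approximation spaces, dilated so that all basis functions have supports of length at most $1/2$. Put $W_0=V_0$ and $W_m=V_m\ominus V_{m-1}$ for $m\geq1$. For nonnegative integers $\lambda=(m,m_1,\ldots,m_L)$ with $m\ge\max_lm_l$, consider the block

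$$W_{m_1}\otimes\cdots\otimes W_{m_L}\otimes\begin{cases}V_m^{\otimes(d-L)}&\text{if }m=\max_lm_l,\\ V_m^{\otimes(d-L)}\ominus V_{m-1}^{\otimes(d-L)}&\text{if }m>\max_lm_l.\end{cases}$$

Blocks of the second kind are absent if $L=d$. The blocks form an orthogonal decomposition of $L_2(\mathbb R^d)$. Let $\mathcal B_\lambda$ be the set of tensor product basis functions $e=e_1\otimes\cdots\otimes e_d$ of block $\lambda$ whose supports meet $\mathcal K^d$. These supports lie in $\mathcal J^d$. Define $\tilde e=\tilde e_1\otimes\cdots\otimes\tilde e_d$ by

$$\tilde e_l(x)=\frac1{2\pi}\int\exp(\mathrm i\xi x)\frac{e_l^{\rm ft}(-\xi)}{f_{\epsilon_l}^{\rm ft}(\xi)}d\xi .$$

Then $E[\tilde e(X)|Y,X^*]=e(X^*)$. With $R_\lambda=2^{(2s+1)m+2\sum_{l\le L}\beta_lm_l}$, the first-stage estimators are

$$\hat f=\sum_{\lambda:R_\lambda\le n}\sum_{e\in\mathcal B_\lambda}\mathbb P_n[\tilde e(X)]\,e,\qquad \hat h=\sum_{\lambda:R_\lambda\le n}\sum_{e\in\mathcal B_\lambda}\mathbb P_n[Y\tilde e(X)]\,e. \tag{2.1}$$

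In the second stage we fit the identity $h=F(\eta)f$ against a class of test functions. For $\bar\eta\in\mathcal G$, let $\mathcal T(\bar\eta)$ consist of the functions

$$\phi(x)=\psi(x_j)\Big\{\prod_{l\ne j}\zeta_l(x_l)\Big\}\Phi(\bar\eta(x)), \tag{2.2}$$

where $1\le j\le d$, $\psi$ and the $\zeta_l$ vanish outside $\mathcal K$, and
$$\|\psi\|_2\le1,\qquad\|\zeta_l\|_{C^s(\mathbb R)}\le1,\qquad\|\Phi\|_{C^r(\mathcal I)}\le1.$$
Let $N_{\bar\eta}(u)=\sup_{\phi\in\mathcal T(\bar\eta)}|\langle u,\phi\rangle|$. When $F$ is known, the second-stage estimator $\hat\eta$ minimizes

$$N_{\bar\eta}\big(\hat h-F(\bar\eta)\hat f\big) \tag{2.3}$$

over $\bar\eta\in\mathcal G$, to within $1/n$. The criterion is continuous in the supremum norm, so $\hat\eta$ can be chosen measurably from a countable dense set.

**Remark 1.** [Shape of the cutoff] The rule $R_\lambda\le n$ allows a fine resolution in one coordinate, or a coarser resolution in all coordinates together. Blocks of the first type recover the components. Blocks of the second type capture the joint oscillation of the link and the density.

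## 3. Asymptotic properties

Define
$$\gamma_1=\frac{s}{2s+2\beta+1},\qquad\gamma_2(r)=\frac{r+s}{2s+2B+1},\qquad\rho_n(r)=n^{-\gamma_1}+n^{-\gamma_2(r)}.$$
Let $\ell_n(r)=\log n$ if $\gamma_1=\gamma_2(r)$, and $\ell_n(r)=1$ otherwise.

### 3.1. First-stage estimator

Although $\hat f$ and $\hat h$ estimate functions of $d$ variables, the second stage uses only their integrals against (2.2). The relevant error is
$$\Delta_n=\sup_{\bar\eta\in\mathcal G}\{N_{\bar\eta}(\hat f-f)+N_{\bar\eta}(\hat h-h)\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, $(E\Delta_n^2)^{1/2}\lesssim\ell_n(r)\rho_n(r)$.*

The bound is uniform over the index in the test function. We may therefore use test functions that depend on $\hat\eta$, which is essential in Section 4.

### 3.2. Second-stage estimator

**Theorem 2.** *Under Assumptions 1 and 2 with $F$ known, $(E\|\hat\eta-\eta\|^2)^{1/2}\lesssim\ell_n(r)\rho_n(r)$.*

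To assess this rate, let $\mathcal R_n(F)=\inf_{\tilde\eta}\sup(E\|\tilde\eta-\eta\|^2)^{1/2}$. The supremum is over all distributions satisfying Assumption 2 with link $F$. The infimum is over all estimators, which may depend on $F$.

**Theorem 3.** *Suppose Assumption 1 holds, $r\ge s\ge2$, and $M$ exceeds a constant depending only on $d,s,r$ and the error distribution.*

**(1):** *For every $F\in\mathcal F_r$, $\mathcal R_n(F)\gtrsim n^{-\gamma_1}$.*

**(2):** *There are links $F_n\in\mathcal F_r$ such that $\mathcal R_n(F_n)\gtrsim\rho_n(r)$, even if $Y$ is restricted to $\{0,1\}$. If $r$ is not an integer, $F_n$ can be taken independent of $n$.*

The inequality $\gamma_2(r)>\gamma_1$ is equivalent to

$$B-\beta<\frac{r(2s+2\beta+1)}{2s}. \tag{3.1}$$

Under (3.1), every link in $\mathcal F_r$ has minimax rate $n^{-\gamma_1}$. Under the reverse strict inequality, the least favorable links have a polynomially slower rate. The smoothness required of the link thus grows linearly with the total order of the other errors. Choosing $r$ to satisfy (3.1) gives the following result.

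**Corollary 1.** *Let the known link be infinitely differentiable with $F'>0$ on $\mathcal I$. Under Assumptions 1 and 2 (1)-(3), with $M$ large enough, $\mathcal R_n(F)\asymp n^{-s/(2s+2\beta+1)}$ for every $d$, $L$ and $\beta_1,\ldots,\beta_L$.*

This covers the identity, logit, probit and exponential links.

**Remark 2.** [Comparison with results for the identity link] For $s=2$, Corollary 1 gives $n^{-2/(5+2\beta)}$ for all $\beta>0$, whereas Han and Park (2018) reach this rate for $\beta<1/2$. For the same smoothness, optimizing the coefficient bound in Theorem 2 of Dong, Otsu and Taylor (2022) gives the slower $L_2$ rate $n^{-8/(29+10\beta)}$. The assumptions of these papers are not identical to ours. In particular, we assume joint smoothness of $f$ on a neighborhood of the region of interest.

**Remark 3.** [Comparison with the error-free case] The smoothness conditions of Horowitz and Mammen (2004) correspond to $s=2$ and $r=3$, and yield $n^{-2/5}$ in every dimension. With Laplace errors in $L$ covariates, the worst-case rate at this smoothness is $n^{-2/9}$ for $L\le4$ and $n^{-5/(4L+5)}$ for $L\ge5$.

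## 4. Case of unknown link function

### 4.1. Setup and estimator

Now let $F$ be unknown and as smooth as the components, so that $r=s$. The index can then be identified only up to location and scale. Following Horowitz and Mammen (2007), we estimate
$$\eta^\circ=\frac{\eta-c_\eta}{\|\eta-c_\eta\|},\qquad c_\eta=2^{-d}\int_{\mathcal I^d}\eta .$$

**Assumption 3.** *$d\ge3$, and $\eta$ belongs to the class $\mathcal G^+$ of functions in $\mathcal G$ with $\max_{\mathcal I}|g_l'|\ge1/M$ for at least three values of $l$.*

Two nonconstant components are necessary for identification. We use the third to show that certain conditional expectations given the index are smooth. No component has to be monotone, and we need not know which three satisfy the condition.

The estimator $(\hat F,\hat\eta)$ minimizes $N_{\bar\eta}(\hat h-\bar F(\bar\eta)\hat f)$ over $(\bar F,\bar\eta)\in\mathcal F_s\times\mathcal G^+$, to within $1/n$.

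### 4.2. Asymptotic properties

In the next two theorems, suprema are over all distributions satisfying Assumptions 2 and 3 with $r=s$. The constant $M$ is large in the sense of Theorem 3.

**Theorem 4.** *Under Assumption 1,*
$$\rho_n(s)\lesssim\inf_{\tilde\eta}\sup(E\|\tilde\eta-\eta^\circ\|^2)^{1/2}\le\sup(E\|\hat\eta^\circ-\eta^\circ\|^2)^{1/2}\lesssim\ell_n(s)\rho_n(s).$$

**Theorem 5.** *Under Assumption 1,*
$$\inf_{\tilde H}\sup(E\|\tilde H-H\|^2)^{1/2}\asymp n^{-s/(2s+2B+1)}.$$

The rate for the components is the slower of the univariate deconvolution rate and the square of the rate for $H$. The univariate rate is attainable if $B<s+2\beta+1/2$, and unattainable if $B>s+2\beta+1/2$. Comparison with Theorem 3 shows that knowing a link in $\mathcal F_s$ does not improve the worst-case exponent for the components.

For $s=2$ and Laplace errors, the components have rate $n^{-2/9}$ if $L\le3$ and $n^{-4/(4L+5)}$ if $L\ge4$. The regression function has rate $n^{-2/(4L+5)}$, so it suffers as soon as a second covariate is mismeasured. The number of correctly measured covariates enters none of these exponents.

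## 5. Conclusion

Whether an additive model avoids the curse of dimensionality under ordinary smooth measurement error depends on its link. A known infinitely differentiable link preserves the univariate deconvolution rate. Over links of finite smoothness, the orders of the errors add up beyond an explicit threshold, and a two-stage estimator attains the resulting rate.

Our estimator uses $s$, $M$ and the error distribution, and its second stage is a nonconvex minimization. Adaptation, computation, limiting distributions, and the logarithmic factor at the threshold are not settled here.

## Appendix A. Proofs for Section 3

### A.1. Proof of Theorem 1

We treat $\hat h$. The argument for $\hat f$ is the same with $Y$ replaced by 1.

**Step 1: Reduction to one block.** Let $\mathcal P_\tau$ be the space of trigonometric polynomials of period 4 and degree at most $\tau$, with the supremum norm. By periodic extension and Jackson's theorem, each $\Phi$ in (2.2) equals $\sum_{k\ge0}\Phi_k$ on $\mathcal I$, with $\Phi_k\in\mathcal P_{2^k}$ and $\|\Phi_k\|_\infty\lesssim2^{-kr}$. Let $\mathcal T_{j,k}$ be the class (2.2) with $j$ fixed, $\Phi$ in the unit ball of $\mathcal P_{2^k}$, and any $\bar\eta=\sum_l\bar g_l$ with $\|\bar g_l\|_{C^s(\mathcal J)}\le M$.

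Parseval's identity gives $\langle\hat h-h,\phi\rangle=\sum_\lambda Z_\lambda(\phi)$, where
$$Z_\lambda(\phi)=\begin{cases}(\mathbb P_n-E)\big[Y\sum_{e\in\mathcal B_\lambda}\langle\phi,e\rangle\tilde e(X)\big]&\text{if }R_\lambda\le n,\\[2pt]-\sum_{e\in\mathcal B_\lambda}\langle\phi,e\rangle\langle h,e\rangle&\text{if }R_\lambda>n.\end{cases}$$

Fix $j,k,\lambda$. Put $\tau=2^k$, $t=2^m$ and $\bar t=\max\{t,\tau\}$. Put $t_l=2^{m_l}$ for $l\le L$ and $t_l=t$ for $l>L$. Let $A_l=\min\{1,(\tau/t_l)^s\}$ if $l\le L$ and $l\ne j$, and $A_l=1$ otherwise. Write $A=\prod_lA_l$ and $\Gamma_\lambda=\prod_lt_l^{\beta_l}$. By Minkowski's inequality and Lemma 2, it suffices to show

$$\Big(E\sup_{\phi\in\mathcal T_{j,k}}Z_\lambda(\phi)^2\Big)^{1/2}\lesssim At^{-s}(\bar t/t)^{1/2}\min\{1,(R_\lambda/n)^{1/2}\}. \tag{A.1}$$

**Step 2: Coefficients of a test function.** For $e\in\mathcal B_\lambda$ and $l\ne j$, define
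$$(T_l\Phi)(v)=\int e_l(x)\zeta_l(x)\Phi(v+\bar g_l(x))dx.$$
This operator maps $\mathcal P_\tau$ into itself, with norm $O(t_l^{-1/2})$. Bernstein's inequality for trigonometric polynomials gives $\|\zeta_l\Phi(v+\bar g_l)\|_{C^s(\mathcal J)}\lesssim\tau^s\|\Phi\|_\infty$. If $A_l<1$, then $e_l$ has vanishing moments, and a Taylor expansion improves the norm to $O(t_l^{-1/2}(\tau/t_l)^s)$. Thus $\|T_l\|\lesssim t_l^{-1/2}A_l$ in all cases.

Since $\bar\eta$ is additive,

$$\langle\phi,e\rangle=\int e_j(x)\psi(x)\Big(\prod_{l\ne j}T_l\,\Phi\Big)(\bar g_j(x))dx. \tag{A.2}$$

Hence $c_e=\langle\phi,e\rangle$ satisfies the following bound with $u=\psi$:

$$|c_e|\lesssim A\Big(\prod_lt_l\Big)^{-1/2}\,t_j\int_{\operatorname{supp}e_j}|u|. \tag{A.3}$$

**Step 3: Omitted blocks.** We have $\|h\|_{C^s(\mathcal J^d)}\lesssim1$. If $m\ge1$, every $e\in\mathcal B_\lambda$ has a factor in $W_m$. Therefore $|\langle h,e\rangle|\lesssim t^{-s}(\prod_lt_l)^{-1/2}$, which is also true for $m=0$. There are $O(t_l)$ choices of $e_l$, and the supports of the $e_j$ have bounded overlap. So (A.3) gives $|Z_\lambda(\phi)|\lesssim At^{-s}$, and (A.1) holds when $R_\lambda>n$.

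**Step 4: Retained blocks.** Let $K_{e_l}$ be the envelope in Lemma 1. For any coefficients satisfying (A.3), that lemma and the Cauchy-Schwarz inequality give
$$\Big|\sum_ec_e\tilde e(x)\Big|^2\lesssim A^2\Gamma_\lambda^2\sum_{e_j}t_jK_{e_j}(x_j)\int_{\operatorname{supp}e_j}u^2 .$$
Let $X_j$ denote the $j$th coordinate of $X$, and put $\Xi=\max_{e_j}t_j\mathbb P_n[Y^2K_{e_j}(X_j)]$. Then

$$\mathbb P_n\Big|Y\sum_ec_e\tilde e(X)\Big|^2\lesssim A^2\Gamma_\lambda^2\,\Xi\int_{\mathcal J}u^2. \tag{A.4}$$

Each of the $O(t_j)$ averages in $\Xi$ has mean $O(1)$ and variance $O(t_j/n)$. Since $t_j^2\le R_\lambda\le n$, we obtain $E\Xi\lesssim1+t_jn^{-1/2}\lesssim1$.

Let $0<\varepsilon\le1$. Each of the following changes in $\phi$ alters its coefficients by an array satisfying (A.3) with $\int_{\mathcal J}u^2\le\varepsilon^2$.

(i) Change $\Phi$ by at most $\varepsilon$ in the supremum norm. Take $u=\varepsilon\psi$.

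(ii) Change one $\zeta_l$ or $\bar g_l$ by at most $\varepsilon\bar t^{-s}$ in the supremum norm. For $l\ne j$, the operator $T_l$ changes in norm by $O(t_l^{-1/2}\tau\varepsilon\bar t^{-s})$, and $\tau\bar t^{-s}\le A_l$. For $l=j$, the last factor in (A.2) changes by $O(\varepsilon)$ times the norm of $\prod_{l\neq j}T_l\Phi$. Take $u=\varepsilon\psi$.

(iii) Change $\psi$ by a function whose primitive $\Psi$ satisfies $\int_{\mathcal J}\Psi^2\le(\varepsilon/\bar t)^2$. Integrate by parts in (A.2). Differentiating the other two factors multiplies their bound by $O(\bar t)$. Take $u=\bar t\Psi$.

Nets of these precisions have logarithmic cardinalities $O(\tau\log(3/\varepsilon))$, $O(\bar t\varepsilon^{-1/s})$ and $O(\bar t/\varepsilon)$, respectively. The last two use the fact that a bounded set of smoothness $a$ on an interval has $\varepsilon$-entropy $O(\varepsilon^{-1/a})$. This holds for Hölder balls in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1) and for Sobolev balls in $L_2$ (Birman and Solomjak, 1967).

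By (A.4), the class of functions $Y\sum_e\langle\phi,e\rangle\tilde e(X)$ therefore has $L_2(\mathbb P_n)$-radius at most $CA\Gamma_\lambda\Xi^{1/2}$. At $\varepsilon$ times this value, its entropy is $O(\bar t/\varepsilon)$. The class contains zero. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.5) yield
$$E\sup_\phi Z_\lambda(\phi)^2\lesssim\frac{A^2\Gamma_\lambda^2\,E\Xi}{n}\Big(\int_0^1\sqrt{\bar t/\varepsilon}\,d\varepsilon\Big)^2\lesssim\frac{A^2\Gamma_\lambda^2\bar t}{n}.$$
As $R_\lambda=t^{2s+1}\Gamma_\lambda^2$, this is (A.1). □

### A.2. Proof of Theorem 2

Put $\hat F=F$, $\hat H=\hat F(\hat\eta)$ and $\delta=N_{\hat\eta}((H-\hat H)f)$. For $\bar F\in\mathcal F_r$, multiplication by $\bar F(\bar\eta)$ maps $\mathcal T(\bar\eta)$ into a fixed multiple of itself. The criterion at any $(\bar F,\bar\eta)$ thus differs from $N_{\bar\eta}((H-\bar F(\bar\eta))f)$ by $O(\Delta_n)$. The latter vanishes at the true value, so

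$$\delta\lesssim\Delta_n+1/n. \tag{A.5}$$

This argument also applies to the estimator of Section 4.

Let $\chi$ be an infinitely differentiable, even, unimodal probability density that is positive exactly on the interior of $\mathcal K$. Put $w(x)=\prod_l\chi(x_l)$. Write $u=\eta-\hat\eta=\sum_lu_l(x_l)$ with $\int\chi u_l=0$ for $l\ge2$. Then $\int wu^2=\sum_l\int\chi u_l^2$.

Each $wu_l$ is a member of $\mathcal T(\hat\eta)$ times a factor $O((\int\chi u_l^2)^{1/2})$. The lower bounds on $F'$ and $f$ give
$$M^{-2}\int wu^2\le\int(H-\hat H)f\,wu\lesssim\delta\Big(\int wu^2\Big)^{1/2}.$$
Since $w\gtrsim1$ on $\mathcal I^d$, we have $\|u\|\lesssim\delta$. Now apply (A.5) and Theorem 1. □

### A.3. Proof of Theorem 3

We use Assouad's lemma in the following form (Tsybakov, 2009, Section 2.7.2). Consider models indexed by $\omega\in\{-1,1\}^T$, and call two models neighbors if their indices differ in one sign. Suppose that the squared distance between any two targets is at least $c\rho^2/T$ times the number of differing signs. Suppose also that the single-observation $\chi^2$-divergence between neighbors is $O(1/n)$. Then the minimax root mean squared error is at least a constant times $\rho$.

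**Step 1: Baseline density.** The error $\epsilon_1$ has no atoms, because its characteristic function tends to zero. Fix $\nu\in(0,1]$ such that every interval of length $3\nu$ has probability at most $1/2$ under its law.

Let $\pi_0$ be the Cauchy density. Let $\pi_1$ be a smooth density that vanishes on $[0,\nu]$ and is proportional to $\pi_0$ outside $[-\nu,2\nu]$. Let $b$ be a smooth density supported on $[-3,3]$ and equal to a positive constant on $\mathcal J$. Here and below, smooth means infinitely differentiable. Define
$$f_b(x)=\prod_lb(x_l),\qquad f_c(x)=\pi_1(x_1)\prod_{l\ge2}\pi_0(x_l),\qquad f_0=(f_b+f_c)/2.$$
For a fixed large $C$ and every $x_1$, the event $\{|\epsilon_1|\le C,\ x_1-\epsilon_1\notin[-\nu,2\nu]\}$ has probability at least $1/4$. Therefore $Ef_c(x-\epsilon)\gtrsim\prod_l\pi_0(x_l)$.

In all the models below, $f\gtrsim f_c$ and $|\eta|\le1$ on the whole of $\mathbb R^d$. The response takes the values $0,1$ if $F(\mathcal I)\subset[1/5,4/5]$, and the values $\pm2M$ otherwise. Its conditional probabilities are then affine in $H$ and bounded away from zero. Hence the $\chi^2$-divergence between the observed laws of two models $(f,H)$ and $(\bar f,\bar H)$ is at most a constant times

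$$D(f-\bar f)^2+D(Hf-\bar H\bar f)^2,\qquad D(u)^2=\int\{Eu(x-\epsilon)\}^2\prod_l(1+x_l^2)dx. \tag{A.6}$$

**Step 2: Perturbations of the index.** Let $p=\lceil B\rceil$. Define the Prouhet-Thue-Morse signs $\varsigma_i$ by $\sum_i\varsigma_iz^i=\prod_{k=0}^p(1-z^{2^k})$. This polynomial has a zero of order $p+1$ at 1, so $\sum_i\varsigma_ii^q=0$ for $q=0,\ldots,p$. For a nonzero smooth $\psi_0$ supported in $(0,1)$, put $\psi(x)=\sum_i\varsigma_i\psi_0(2^{p+1}x-i)$.

For any continuous odd function $G$, we have $G(\psi(x))=\sum_i\varsigma_iG(\psi_0(2^{p+1}x-i))$. Thus

$$\int x^qG(\psi(x))dx=0,\qquad q=0,\ldots,p. \tag{A.7}$$

Let $\iota:\mathbb R\to[-4,4]$ be smooth and nondecreasing, with $\iota(x)=x$ on $[-3,3]$. With $c_*=\nu/(200d)$, set
$$\sigma(x)=c_*\sum_{l\ge2}\iota(x_l),\qquad a_\omega(x_1)=\rho\sum_{i=0}^{T-1}\omega_i\psi(Tx_1/\nu-i).$$
Then $|\sigma|\le\nu/50$, and $a_\omega$ is supported in $[0,\nu]$, where $f_c$ vanishes. Fix a nonzero smooth $g_0$ supported in $[-1,0]$ with $|g_0|\le1/2$, and define
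$$\eta_\omega(x)=g_0(x_1)+a_\omega(x_1)+\sigma(x).$$
If $\rho\le c_0T^{-s}$ for a small constant $c_0$, then $\eta_\omega\in\mathcal G$. These indices have the separation required by Assouad's lemma.

**Step 3: Proof of (1).** Take $f=f_0$, $T\asymp n^{1/(2s+2\beta+1)}$ and $\rho=c_0T^{-s}$. Consider neighbors that differ in $\omega_i$, and write $a=\rho\psi(Tx_1/\nu-i)$. Their functions $Hf$ differ by $\pm f_b\{F(\sigma+a)-F(\sigma-a)\}/2$. The expression in braces is odd in $a$ and is $O(\rho)$. By (A.7) and Lemma 3 (1), the bound (A.6) is $O(\rho^2T^{-1-2\beta})=O(1/n)$. The minimax risk is therefore at least of order $\rho\asymp n^{-\gamma_1}$.

**Step 4: Proof of (2).** Take $T=4^{k_n}\asymp n^{1/(2s+2B+1)}$ with an integer $k_n\ge1$, and $\rho=c_0T^{-r-s}$. On $\mathcal I$, let the link agree with the periodic function
$$F(v)=\frac12+\frac14\sin v+\frac1{10}\sum_{k\in\mathcal S}4^{-kr}\sin(4^kv).$$
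Here $\mathcal S=\{k_n\}$ if $r$ is an integer, and $\mathcal S=\{1,2,\ldots\}$ otherwise. The $C^r$-norm of $F$ is bounded in both cases; in the second case the sum is a Weierstrass series. On $\mathcal I$ we have $F'\ge1/10$ and $1/4\le F\le3/4$. So $F\in\mathcal F_r$ and the response is binary. If $d=1$, then $\gamma_2(r)>\gamma_1$ and (1) completes the proof. Assume $d\ge2$.

Write $F=F_<+\frac1{10}T^{-r}\sin(T\cdot)+F_>$. The frequencies of $F_<$ are at most $T/4$, and those of $F_>$ are at least $4T$. Define
$$S(a,v)=F_<(v+a)-F_<(v),\qquad P(a,v)=-20\,T^rS(a,v)\sin(T(v+a)),$$
and pair $\eta_\omega$ with the density
$$f_\omega(x)=C_n^{-1}\Big\{f_0(x)+\tfrac12f_b(x)P(a_\omega(x_1),\sigma(x))\Big\}.$$
Changing one sign changes $P$ by an odd function of $\psi(Tx_1/\nu-i)$. By (A.7), the normalizing constant $C_n$ does not depend on $\omega$.

We check that $f_\omega$ is admissible. We have $S(a,v)=a\int_0^1F_<'(v+\theta a)d\theta$, $|F_<^{(1+q)}|\lesssim T^q$, $|a_\omega^{(q)}|\lesssim\rho T^q$ and $\rho T\le1$. Hence the partial derivatives of $P(a_\omega,\sigma)$ of order $q\le\lceil s\rceil$ are $O(\rho T^{r+q})=O(c_0T^{q-s})$ on the support of $f_b$. By interpolation, its $C^s$-norm there is $O(c_0)$. For small $c_0$, it follows that $|P|\le1/2$, $C_n\asymp1$, and $f_\omega$ satisfies Assumption 2 (2).

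On the strip $0\le x_1\le\nu$, we have $F(\eta_\omega)f_\omega=f_b\,Q(a_\omega,\sigma)/(2C_n)$, where $Q(a,v)=F(v+a)\{1+P(a,v)\}$. The identity $1-2\sin^2y=\cos2y$ gives

$$\begin{aligned}Q(a,v)-F_<(v)={}&(F-F_<)(v+a)+(F_<+F_>)(v+a)\,P(a,v)\\&+S(a,v)\cos(2T(v+a)).\end{aligned} \tag{A.8}$$

As a function of $v$, $P(a,v)$ has absolute frequencies in $[3T/4,5T/4]$. Every term on the right of (A.8) therefore has absolute frequencies of at least $T/2$. In other words, the change in the density cancels the entire low-frequency effect of the change in the index.

For neighbors, the differences in $f$ and in $Hf$ are $\pm f_b/(2C_n)$ times
$$P(a,\sigma)-P(-a,\sigma)\quad\text{and}\quad Q(a,\sigma)-Q(-a,\sigma),\qquad a=\rho\psi(Tx_1/\nu-i).$$
Both are odd in $a$, are $O(\rho T^r)=O(T^{-s})$ uniformly in their second argument, and have no frequency below $T/2$ in that argument. By (A.7) and Lemma 3 (2), the bound (A.6) is $O(T^{-2s-1-2B})=O(1/n)$. Assouad's lemma gives a lower bound of order $\rho\asymp n^{-\gamma_2(r)}$. Combining it with (1) proves (2). □

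## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 4

For the lower bound, use the models of Appendix A.3 with $r=s$. Their indices belong to $\mathcal G^+$ when $d\ge3$ and $M$ is large. The function $a_\omega$ integrates to zero, has support disjoint from that of $g_0$ up to an endpoint, and has a norm that does not depend on $\omega$. So one affine map takes every $\eta_\omega$ to $\eta_\omega^\circ$, and its slope is bounded away from zero. The same lower bounds follow.

For the upper bound, define $\hat H=\hat F(\hat\eta)$ and $\delta$ as in Appendix A.2. By (A.5) and Theorem 1, it suffices to prove the deterministic inequality $\|\hat\eta^\circ-\eta^\circ\|\lesssim\delta$.

**Step 1: Test functions that eliminate the link.** Write $\hat\eta=\sum_l\hat g_l$. The errors play no role in this argument, so we may relabel the coordinates to have $|\hat g_l'(z_l)|\ge1/M$ at some $z_l\in\mathcal I$ for $l=1,2,3$. Put $z_l=0$ for $l>3$. The derivatives $\hat g_l'$ are uniformly Lipschitz. Hence there are intervals $I_l\subset\mathcal K$, centered at $z_l$ and of a fixed length, with $|\hat g_l'|\ge1/(2M)$ on $I_l$ for $l\le3$.

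Let $\zeta_l$ be the density $\chi$ rescaled to $I_l$. Put $w^0=\prod_l\zeta_l(x_l)$, and obtain $w^j$ from $w^0$ by replacing $\zeta_j$ with $\chi$. For any one of these weights $w=\prod_lw_l(x_l)$, write $\|v\|_{w_l}^2=\int v^2w_l$.

For bounded $v$, let $q_v$ be the density of the image of the signed measure $vwf\,dx$ under $\hat\eta$. Define
$$d\mu=q_1(\hat\eta)\,wf\,dx,\qquad v^\perp=v-(q_v/q_1)(\hat\eta),$$
with the ratio set to zero where $q_1=0$. Thus $v^\perp$ is the residual of $v$ after conditioning on $\hat\eta$ under $\mu$. Let $\|\cdot\|_\mu$ be the norm of $L_2(\mu)$.

Suppose $v$ depends only on $x_j$ and $w\in\{w^0,w^j\}$. By Lemma 4, each term of $\phi=wv\,q_1(\hat\eta)-w\,q_v(\hat\eta)$ is a member of $\mathcal T(\hat\eta)$ times a factor $O(\|v\|_{w_j})$. Also, $\phi f\,dx=v^\perp d\mu$, and $\int\hat Hv^\perp d\mu=0$ because $\hat H$ is a function of $\hat\eta$. Therefore

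$$\Big|\int Hv^\perp d\mu\Big|\lesssim\delta\|v\|_{w_j}. \tag{B.1}$$

A covariance is half the expected product of the differences between two independent copies. Applying this conditionally on $\hat\eta$, and using $1/M\le F'\le M$, gives

$$\|\eta^\perp\|_\mu^2\le M\int H\eta^\perp d\mu,\qquad\|H^\perp\|_\mu\le M\|\eta^\perp\|_\mu. \tag{B.2}$$

**Step 2: The small box.** Take $w=w^0$ and put $\kappa=\|\eta^\perp\|_\mu$. Let $\alpha_1,\alpha_2,\alpha_3$ be the functionals of Lemma 5, and set $a=\alpha_1(g_1)$. That lemma, with $k=1$, provides constants $c_l$ such that $u_l=g_l-a\hat g_l-c_l$ satisfies $\|u_l\|_{\zeta_l}\lesssim\kappa$ for $l\ne1$. In particular, $\alpha_2(g_2)=a+O(\kappa)$. Lemma 5 with $k=2$ then gives the same bound for $l=1$.

Since $\eta^\perp=\sum_lu_l^\perp$, (B.1) and (B.2) imply $\kappa^2\lesssim\delta\kappa$. Thus $\|u_l\|_{\zeta_l}\lesssim\delta$ for all $l$.

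**Step 3: The whole interval.** Fix $j$, take $w=w^j$, and put $\kappa_j=\|\eta^\perp\|_\mu$ for this weight. We still have $\eta^\perp=\sum_lu_l^\perp$. Apply Lemma 5 to $\sum_lu_l$, noting that $|\alpha_k(u_k)|\lesssim\delta$. This gives

$$\inf_c\|u_j-c\|_\chi\lesssim\kappa_j+\delta. \tag{B.3}$$

Constants do not affect $u_j^\perp$, so (B.1) yields $|\int Hu_j^\perp d\mu|\lesssim\delta(\kappa_j+\delta)$. For $l\ne j$, boundedness of $q_1$ and $f$ gives $\|u_l\|_\mu\lesssim\delta$. By (B.2),
$$\Big|\int Hu_l^\perp d\mu\Big|=\Big|\int H^\perp u_l\,d\mu\Big|\lesssim\kappa_j\delta.$$
Summing over $l$ and using (B.2) again, we obtain $\kappa_j^2\lesssim\delta(\kappa_j+\delta)$. Hence $\kappa_j\lesssim\delta$. By (B.3) for all $j$, there is a constant $c$ with

$$\int(\eta-a\hat\eta-c)^2\prod_l\chi(x_l)dx\lesssim\delta^2. \tag{B.4}$$

**Step 4: Normalization.** The centered version of any member of $\mathcal G^+$ has norm bounded away from zero. If $a>0$, (B.4) therefore gives $\|\hat\eta^\circ-\eta^\circ\|\lesssim\delta$.

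Suppose $a\le0$, and take covariances under the probability density proportional to $f\prod_l\chi(x_l)$. Extend $F$ from $\mathcal I$ continuously by constants. Then $F(a\hat\eta+c)$ is nonincreasing in $\hat\eta$, so (B.4) gives $\operatorname{Cov}(H,\hat\eta)\le C\delta$. A test function with affine $\Phi$ gives $|\operatorname{Cov}(H-\hat H,\hat\eta)|\lesssim\delta$. But $\operatorname{Cov}(\hat H,\hat\eta)\ge\operatorname{Var}(\hat\eta)/M\gtrsim1$. Hence $\delta\gtrsim1$, and $\|\hat\eta^\circ-\eta^\circ\|\le2\lesssim\delta$. □

### B.2. Proof of Theorem 5

Put $t_n=n^{1/(2s+2B+1)}$ and $\varepsilon_n=t_n^{-s}$.

**Step 1: Lower bound.** Use the notation of Appendix A.3, with $T\asymp t_n$ and $\rho=c_0T^{-s}$. Take
$$f=f_0,\qquad\eta(x)=\iota(x_1)/5+\sigma(x),\qquad F_\omega(v)=\tfrac12+\tfrac v4+a_\omega(15v-\nu).$$
These models satisfy Assumptions 2 and 3 for small $c_0$. The link is perturbed only on $[\nu/15,2\nu/15]$. The index takes such values only when $x_1\in[0,\nu]$, where $f_c=0$.

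By Lemma 3 (3), the bound (A.6) for neighbors is $O(\rho^2T^{-1-2B})=O(1/n)$. Integrating first over $x_1$ shows that each differing sign contributes a constant times $\rho^2/T$ to the squared distance between regression functions. Assouad's lemma gives a lower bound of order $\rho\asymp\varepsilon_n$.

**Step 2: Upper bound.** Define $\check f$ and $\check h$ as in (2.1), keeping only the blocks with $2^m\le t_n$. On $\mathcal I^d$, their expectations are the usual wavelet projections of $f$ and $h$ at a resolution of order $t_n$. Their biases there are uniformly $O(\varepsilon_n)$.

By the entropy bound for Hölder balls, the class $\{\bar F(\bar\eta):\bar F\in\mathcal F_s,\bar\eta\in\mathcal G\}$ has an $\varepsilon_n$-net $\mathcal H_n$ in the supremum norm with $\log|\mathcal H_n|\lesssim t_n$. For $H_1,H_2\in\mathcal H_n$, consider
$$\phi=\frac{(H_1-H_2)\mathbb 1_{\mathcal I^d}}{\max\{\|H_1-H_2\|,\varepsilon_n\}}.$$
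Let $\check H$ minimize $\max_\phi|\langle\check h-\bar H\check f,\phi\rangle|$ over $\bar H\in\mathcal H_n$.

For bounded $u$ supported in $\mathcal I^d$, put $\tilde u=\sum_e\langle u,e\rangle\tilde e$, summing over the retained blocks. These blocks satisfy $\sum_\lambda\Gamma_\lambda\lesssim t_n^B$. Lemma 1 therefore gives $\|\tilde u\|_2\lesssim t_n^B\|u\|_2$ and $\|\tilde u\|_\infty\lesssim t_n^B\|u\|_\infty$.

Apply this to $u=\phi$ and $u=\bar H\phi$, for which $\|u\|_2\lesssim1$ and $\|u\|_\infty\lesssim1/\varepsilon_n$. The density of $X$ is bounded, and $Y$ is conditionally subexponential. By Bernstein's inequality and a union bound, the variable
$$\check\Delta=\max_{\bar H,\phi}|\langle(\check h-h)-\bar H(\check f-f),\phi\rangle|$$
satisfies
$$(E\check\Delta^2)^{1/2}\lesssim\varepsilon_n+t_n^B(t_n/n)^{1/2}+t_n^{B+1}/(n\varepsilon_n)\lesssim\varepsilon_n.$$

Let $H_0\in\mathcal H_n$ be within $\varepsilon_n$ of $H$. The definition of $\check H$ gives $\max_\phi|\langle(H_0-\check H)f,\phi\rangle|\lesssim\check\Delta+\varepsilon_n$. Choose the $\phi$ built from $(H_0,\check H)$ and use $f\ge1/M$. This yields $\|H_0-\check H\|\lesssim\check\Delta+\varepsilon_n$, which proves the upper bound. □

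## Appendix C. Lemmas

Lemmas 1 and 2 use the notation of Appendix A.1, Lemma 3 that of Appendix A.3, and Lemmas 4 and 5 that of Appendix B.1.

**Lemma 1.** *Let $e\in\mathcal B_\lambda$, let $z$ be the left endpoint of the support of $e_l$, and put $K_{e_l}(x)=(1+t_l|x-z|)^{-2}$. Under Assumption 1,*
$$|\tilde e_l|\lesssim t_l^{1/2+\beta_l}K_{e_l},\qquad\sum_{e_l}K_{e_l}\lesssim1,\qquad\int K_{e_l}\lesssim1/t_l.$$

*Proof.* The last two bounds hold because the points $z$ lie on a bounded number of lattices with spacing of order $1/t_l$. The first is immediate for $l>L$, where $\tilde e_l=e_l$.

For $l\le L$, write $e_l(x)=t_l^{1/2}e_0(t_l(x-z))$, where $e_0$ is one of two fixed functions. Then
$$\tilde e_l(x)=\frac{t_l^{1/2}}{2\pi}\int\exp\{\mathrm i\xi t_l(x-z)\}\frac{e_0^{\rm ft}(-\xi)}{f_{\epsilon_l}^{\rm ft}(t_l\xi)}d\xi.$$
For $i\le2$, the $i$th derivative of $1/f_{\epsilon_l}^{\rm ft}(t_l\xi)$ is $O(t_l^{\beta_l}(1+|\xi|)^{\beta_l}\min\{t_l,|\xi|^{-1}\}^i)$. The function $e_0^{\rm ft}$ and its first two derivatives are $O((1+|\xi|)^{-\beta_l-2})$. If $t_l>1$, the vanishing moments also give $|(e_0^{\rm ft})^{(2-i)}(\xi)|\lesssim|\xi|^i$ near zero. Hence the ratio in the integral and its second derivative have $L_1$-norms $O(t_l^{\beta_l})$. Combining the direct bound with two integrations by parts proves the claim. □

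**Lemma 2.** *For each $j$,*
$$\sum_{k\ge0}\sum_\lambda\tau^{-r}At^{-s}(\bar t/t)^{1/2}\min\{1,(R_\lambda/n)^{1/2}\}\lesssim\ell_n(r)\rho_n(r).$$

*Proof.* For $z=(k,m,m_1,\ldots,m_L)$, define
$$\begin{aligned}a(z)&=rk+sm+s\sum_{l\le L,\,l\ne j}(m_l-k)_+-\tfrac12(k-m)_+,\\ b(z)&=(2s+1)m+2\sum_{l\le L}\beta_lm_l.\end{aligned}$$
Let $\gamma=\min\{\gamma_1,\gamma_2(r)\}\in(0,1/2)$ and $\theta(y)=\min\{y^{-\gamma},y^{1/2-\gamma}\}\le1$. The summand equals
$$n^{-\gamma}\,2^{-\{a(z)-\gamma b(z)\}}\,\theta(2^{b(z)}/n).$$

Decompose $z$ into the layers $\mathbb 1\{z\ge i\}$, $i\ge1$, taking the indicator coordinatewise. Both $a$ and $b$ are additive over these layers. Moreover, $z$ is determined by the multiplicities of its nonzero layers. Each layer is a 0-1 vector with $m_l\le m$, and there are three cases.

(i) If $(k,m)=(1,0)$, then $a=r-1/2>0=b$.

(ii) If $(k,m)=(1,1)$, then $a=r+s$ and $b\le2s+2B+1$. So $a\ge\gamma b$. Equality requires $\gamma=\gamma_2(r)$ and $m_l=1$ for all $l$.

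(iii) If $(k,m)=(0,1)$, let $q$ count the $l\ne j$ with $m_l=1$. Then $a=s+sq$ and $b\le2s+2\beta+1+2\beta q$. As $2\beta\gamma_1<s$, we have $a\ge\gamma b$. Equality requires $\gamma=\gamma_1$, $q=0$, $j\le L$ and $m_j=1$.

Thus $a>\gamma b$ for every nonzero layer, with at most one exception if $\gamma_1\ne\gamma_2(r)$ and at most two otherwise. Exceptional layers have $b\ge1$.

Sum first over the multiplicities of the exceptional layers. For one such layer, we sum $\theta$ along a geometric sequence with ratio at least 2. The result is $O(1)$, and it is $O(y^{-\gamma})$ if the sequence starts at $y\ge1$. For two such layers, the sum is therefore $O(\log n)$. The sums over the remaining multiplicities are convergent geometric series. □

Call a function an *$(A,T)$-atom* if it is bounded by $A$, is supported in a subinterval of $[0,1]$ of length at most $1/T$, and has vanishing moments of orders $0,\ldots,p$, where $p=\lceil B\rceil$.

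**Lemma 3.** *Suppose Assumption 1 holds, and let the functions $G$ below be continuously differentiable.*

**(1):** *If $u(x)=f_b(x)G(x_1,\sigma(x))$ and each $G(\cdot,v)$ is an $(A,T)$-atom, then $D(u)^2\lesssim A^2T^{-1-2\beta}$.*

**(2):** *Suppose in addition that $d\ge2$ and each $G(x_1,\cdot)$ is $2\pi$-periodic, with zero Fourier coefficients at frequencies $|k|<T/2$. Then $D(u)^2\lesssim A^2T^{-1-2B}$.*

**(3):** *If $u(x)=f_b(x)G(x_1/5+\sigma(x))$ and $G$ is an $(A,T)$-atom, then $D(u)^2\lesssim A^2T^{-1-2B}$.*

*Proof.* Expand the weight in (A.6), and apply Plancherel's identity and the product rule. With $x_S=\prod_{l\in S}x_l$, Assumption 1 gives
$$D(u)^2\lesssim\sum_{S\subset\{1,\ldots,d\}}\int|(x_Su)^{\rm ft}(\xi)|^2\prod_l(1+|\xi_l|)^{-2\beta_l}d\xi.$$
Multiplication by $x_S$ replaces some factors $b(x_l)$ by $x_lb(x_l)$. In (1) and (2), where $b(x_1)$ is constant on the support of $u$, it may also remove one vanishing moment. We use only rapid decay of $b^{\rm ft}$ and the moments of order below $p$, so it suffices to treat $S=\emptyset$.

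For an atom $G$, a Taylor expansion gives $|G^{\rm ft}(y)|\lesssim AT^{-1}(|y|/T)^p$. Use this for $|y|\le T$, and Plancherel's identity for $|y|>T$. Then

$$\int|G^{\rm ft}(y)|^2(1+|y|)^{-2\kappa}dy\lesssim A^2T^{-1-2\kappa},\qquad0\le\kappa\le B. \tag{C.1}$$

For (1), drop the weights with $l\ge2$, apply Plancherel's identity in those coordinates, and use (C.1) with $\kappa=\beta$.

For (2), write $G(x_1,v)=\sum_kG_k(x_1)\exp(\mathrm ikv)$. Since $\sigma$ is linear on the support of $f_b$,
$$u^{\rm ft}(\xi)=b(0)\sum_{|k|\ge T/2}G_k^{\rm ft}(\xi_1)\prod_{l\ge2}b^{\rm ft}(\xi_l+c_*k).$$
The absolute values of the products have a bounded sum over $k$. By the Cauchy-Schwarz inequality,
$$|u^{\rm ft}(\xi)|^2\lesssim\sum_{|k|\ge T/2}|G_k^{\rm ft}(\xi_1)|^2\prod_{l\ge2}|b^{\rm ft}(\xi_l+c_*k)|.$$
Integrating the $l$th factor against $(1+|\xi_l|)^{-2\beta_l}$ gives $O((1+|k|)^{-2\beta_l})$. Together these factors contribute $O(T^{-2(B-\beta)})$. Parseval's identity in $v$ and (C.1) bound the remaining integral by $O(A^2T^{-1-2\beta})$.

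For (3), put $c_1=1/5$ and $c_l=c_*$ for $l\ge2$. Then $u^{\rm ft}(\xi)=(2\pi)^{-1}\int G^{\rm ft}(y)\prod_lb^{\rm ft}(\xi_l-c_ly)dy$. The same Cauchy-Schwarz argument reduces the claim to (C.1) with $\kappa=B$. □

**Lemma 4.** *If $v$ is a bounded function of $x_j$ and $w\in\{w^0,w^j\}$, then $\|q_v\|_{C^s(\mathbb R)}\lesssim\|v\|_{w_j}$.*

*Proof.* Choose distinct $k,k'\in\{1,2,3\}\setminus\{j\}$ and hold the other coordinates fixed. Substitute $y_1=\hat g_k(x_k)$ and $y_2=\hat g_{k'}(x_{k'})$. The measure $\zeta_k\zeta_{k'}f\,dx_kdx_{k'}$ becomes $G(y_1,y_2)J_1(y_1)J_2(y_2)dy_1dy_2$. Here $G$ has bounded support and bounded $C^s(\mathbb R^2)$-norm. The Jacobians $J_1,J_2$ extend to functions with bounded $C^{s-1}(\mathbb R)$-norms.

The density of $y_1+y_2$ is $q(z)=\int G(y,z-y)J_1(y)J_2(z-y)dy$. As $s\ge2$, $J_2$ is Lipschitz. Differentiating once and then replacing $y$ by $z-y$ gives
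$$q'(z)=\int\{\partial_2G(z-y,y)J_2(y)+G(z-y,y)J_2'(y)\}J_1(z-y)dy.$$
The integrand has bounded $C^{s-1}$-norm in $z$, uniformly in $y$. Thus $\|q\|_{C^s}\lesssim1$.

Finally, $q_v$ is an integral of translates of such functions against $v(x_j)\prod_{l\ne k,k'}w_l(x_l)$. This weight has $L_1$-norm at most $\|v\|_{w_j}$. □

**Lemma 5.** *For $k=1,2,3$ there is a linear functional $\alpha_k$ on bounded functions of $x_k$ such that $\alpha_k(1)=0$, $\alpha_k(\hat g_k)=1$, $|\alpha_k(v_k)|\lesssim\|v_k\|_{\zeta_k}$, and the following holds. If $j\ne k$, $w\in\{w^0,w^j\}$, and $v=\sum_lv_l(x_l)$ is bounded, then*
$$\inf_c\|v_j-\alpha_k(v_k)\hat g_j-c\|_{w_j}\lesssim\|v^\perp\|_\mu.$$

*Proof.* Let $I_l'$ be the middle half of $I_l$. Choose a smooth probability density $K$ supported in $\hat g_k(I_k')$, with $K$ and $K'$ bounded by a constant. Define
$$\alpha_k(v_k)=-\int v_k(\hat g_k^{-1}(y))K'(y)dy,$$
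taking the inverse on $I_k$. The three stated properties of $\alpha_k$ are immediate.

Let $\Omega=\{x:x_j\in\operatorname{supp}w_j,\ x_l\in I_l'\text{ for }l\ne j\}$. We first show that $q_1(\hat\eta(x))\gtrsim1$ on $\Omega$. This value is the integral of $w(\bar x)f(\bar x)/|\hat g_k'(\bar x_k)|$ over $\bar x_{-k}=(\bar x_l)_{l\neq k}$, where $\bar x_k\in I_k$ solves $\hat\eta(\bar x)=\hat\eta(x)$. Restrict $\bar x_{-k}$ to a cube of side $c_1/2$ whose coordinates are within $c_1$ of those of $x_{-k}$, and at least $c_1/2$ inside the supports of the $w_l$. For a small fixed $c_1$, the solution $\bar x_k$ exists and lies in the middle three quarters of $I_k$. The integrand is bounded away from zero on this cube, which proves the claim.

Put $G=q_v/q_1$, which is bounded, and $\kappa=\|v^\perp\|_\mu$. It follows that

$$\int_\Omega\{v(x)-G(\hat\eta(x))\}^2w_j(x_j)dx\lesssim\kappa^2. \tag{C.2}$$

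Let $G_1(z)$ be the average of $\int G(z+y+\sum_{l\ne j,k}\hat g_l(x_l))K(y)dy$ over $x_l\in I_l'$, $l\ne j,k$. The function $G_1$ is continuously differentiable, and $G_1'$ is the same average with $-K'$ in place of $K$. Average the residual in (C.2) in these two ways, with $y=\hat g_k(x_k)$. Since $\int K=1$ and $\int K'=0$, we obtain, for some constant $c_2$,
$$\|v_j+c_2-G_1(\hat g_j)\|_{w_j}\lesssim\kappa,\qquad\|\alpha_k(v_k)-G_1'(\hat g_j)\|_{w_j}\lesssim\kappa.$$

The second bound shows that $u=G_1(\hat g_j)-\alpha_k(v_k)\hat g_j$ satisfies $\|u'\|_{w_j}\lesssim\kappa$. Let $z$ be the mode of $w_j$. Unimodality and the Cauchy-Schwarz inequality give $w_j(x)\{u(x)-u(z)\}^2\le|x-z|\,\|u'\|_{w_j}^2$. Hence $\|u-u(z)\|_{w_j}\lesssim\kappa$. Combining this with the first bound proves the lemma. □
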